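# Weak non-determinism from temporal information maximization: a proof by averaging odds

Claude

*Autonomous unpublished manuscript*

## Abstract

Wennekers and Ay proved that a finite network with prescribed input dynamics is almost deterministic if its internal transition kernel locally maximizes stochastic interaction for a given distribution of the current state. Every state of positive probability then has at most $1+\eta$ internal successors, where $\eta$ is the sum of $|\Omega_v|-1$ over the state sets $\Omega_v$ of the internal units. Their proof rests on a dimension count for the vertices of a polytope. We give a proof that needs neither convex geometry nor linear algebra. One second derivative shows that the odds against any possible internal transition are at most the sum of the odds against its single unit components. The mean of this inequality is the theorem. One more derivative lowers the bound to $\eta$, provided that at least two internal units have more than one state.

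## 1 Introduction

How much of the structure of a neural system can be explained by information theoretic optimization? The Infomax principle of Linsker (1988) addresses this question for feedforward networks. For recurrent networks, Ay (2001) introduced the *stochastic interaction*

$$I=\sum_{v\in V}H(X'_v\mid X_v)-H(X'\mid X). \tag{1}$$

Here $X$ and $X'$ are consecutive states of a set $V$ of units, each with a finite state set $\Omega_v$, and $H$ is the Shannon entropy. Thus $I$ measures the predictability that is lost when the units are observed separately.

Ay & Wennekers (2003) showed that local maximizers of (1) are almost deterministic. Wennekers & Ay (2005) extended this to networks in which some units follow a prescribed input process. Their main theorem concerns internal kernels that locally maximize $I$ for a given distribution of $X$. It says that a state of positive probability has at most $1+\sum_v(|\Omega_v|-1)$ internal successors, the sum running over the internal units.

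Their proof freezes the marginals of the successor distribution. This confines the distribution to a polytope on which $I$ is strictly convex. A maximizer must be a vertex, and the support of a vertex is bounded by counting linear equations. The same type of bound holds for maximizers of the divergence from an exponential family (Ay, 2002; Matúš & Ay, 2003). The shortest proofs known to us all use the vertex argument; see Alexandr & Hoşten (2023, Proposition 2 and Corollary 3) for toric models and Compton et al. (2023, Lemma 5.1) for minimum entropy couplings.

The present paper lets the marginals move. Let $q$ be the distribution of the internal successor of a state of positive probability, and let $q_v$ be its marginals. We shift $q$ slightly towards one of its own outcomes $y$. At a local maximizer, the second derivative test gives

$$\frac{1-q(y)}{q(y)}\;\le\;\sum_v\frac{1-q_v(y_v)}{q_v(y_v)}\qquad\text{for all }y\in\operatorname{supp}q. \tag{2}$$

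Now multiply by $q(y)$ and sum over $y$. The left side becomes $|\operatorname{supp}q|-1$ and the right side becomes $\sum_v(|\operatorname{supp}q_v|-1)$, which proves the theorem.

The ingredients are classical. The left side of (2) is Pearson's $\chi^2$ statistic for a single observation. The mean of this statistic, the number of outcomes minus one, also underlies the bias formula of Miller (1955) for entropy estimates. Second derivatives of entropy were used for cardinality bounds by Gohari & Anantharam (2012), whose perturbations are obtained from linear equations by a dimension count. We are not aware of an earlier derivation of the support bound from (2).

Section 2 fixes the setting, and Section 3 illustrates (2) for two units. Section 4 writes $I$ as a function of one successor distribution and states the results. Section 5 compares the two arguments. The proofs are in the appendix and rely on none of the cited results.

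## 2 Temporal Infomax with a Clamped Periphery

Let $V$ be a finite set of units with non-empty finite state sets $\Omega_v$. For $A\subset V$ put

$$\Omega_A:=\prod_{v\in A}\Omega_v,\qquad \eta(A):=\sum_{v\in A}(|\Omega_v|-1).$$

A subset $\partial\subset V$, the *periphery*, evolves according to a fixed Markov kernel $K^\partial$ on $\Omega_\partial$. The *internal* units $V\setminus\partial$ are updated by an arbitrary Markov kernel $K'$ from $\Omega_V$ to $\Omega_{V\setminus\partial}$. The whole system has the kernel

$$K(z',a'\mid z,a)=K'(z'\mid z,a)\,K^\partial(a'\mid a),\qquad z,z'\in\Omega_{V\setminus\partial},\quad a,a'\in\Omega_\partial. \tag{3}$$

Given a distribution $p$ on $\Omega_V$, let $(X,X')$ have the law $p(\omega)K(\omega'\mid\omega)$, and define $I(p,K)$ by (1).

We call $(p,K)$ a *local maximizer* if no sufficiently small change of $K'$ increases $I$ while $p$ and $K^\partial$ stay fixed. This includes every pair that is locally maximal when $p$ may vary as well, either freely or with a prescribed peripheral marginal. Neither positivity nor stationarity of $p$ is assumed.

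## 3 Examples with two units

Take two binary units, an empty periphery, and $p$ concentrated on a state $\omega$. Then $I$ is the mutual information of $q=K(\cdot\mid\omega)$.

If $q$ is uniform on $\{00,11\}$, then $I=\ln2$ is maximal for this $p$. At both outcomes, (2) reads $1\le1+1$.

If $q$ has four outcomes, the left side of (2) has mean $3$ and the right side has mean $2$. Hence (2) fails at some outcome, and $q$ is not a local maximizer. There is no need to find that outcome.

Finally, let $q$ be uniform on $\{00,01,10\}$. No other distribution on these three states has the same marginals, so $q$ is a vertex and the vertex argument does not exclude it. Inequality (2) does, since at $y=00$ it would read $2\le\frac12+\frac12$.

## 4 Analytical Results

### 4.1 Dependence of $I$ on one successor distribution

The distributions of $X$ and of the pairs $(X_v,X'_v)$, $v\in\partial$, do not involve $K'$. Moreover, the entropy of the product (3) is the sum of the entropies of its factors. As a function of $K'$, therefore,

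$$I=\text{const}+\sum_{v\in V\setminus\partial}H(X_v,X'_v)-\sum_{\sigma\in\Omega_V}p(\sigma)\,H\big(K'(\cdot\mid\sigma)\big).$$

Fix $\omega\in\operatorname{supp}p$ and vary only $q:=K'(\cdot\mid\omega)$, with marginals $q_v$. In the law of $(X_v,X'_v)$ this affects only the entries

$$\Pr(X_v=\omega_v,\,X'_v=b)=p(\omega)\,\big(q_v(b)+c_v(b)\big),\qquad b\in\Omega_v,$$

where the constant $c_v(b)\ge0$ accounts for the states $\sigma\neq\omega$. The sum of these entries does not depend on $q$. With $\varphi(x):=x\ln x$ and $\varphi(0):=0$, we obtain $I=\text{const}+p(\omega)F(q)$, where

$$F(q):=\sum_{z\in\Omega_{V\setminus\partial}}\varphi\big(q(z)\big)-\sum_{v\in V\setminus\partial}\ \sum_{b\in\Omega_v}\varphi\big(q_v(b)+c_v(b)\big). \tag{4}$$

### 4.2 Theorems

The first three statements carry the same numbers as in the preprint of Wennekers & Ay (2005). We begin with systems without input.

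**THEOREM 4.1** (Ay & Wennekers, 2003). *Let $\partial=\emptyset$ and let $(p,K)$ be a local maximizer. Then $|\operatorname{supp}K(\cdot\mid\omega)|\le1+\eta(V)$ for every $\omega\in\operatorname{supp}p$.*

This is a special case of the main theorem, which we prove directly.

**THEOREM 4.2** (Wennekers & Ay, 2005). *Let $\partial\subset V$ and $K^\partial$ be arbitrary, and let $(p,K)$ be a local maximizer of $I$ among the kernels of the form (3). Then for every $\omega\in\operatorname{supp}p$,*

$$|\operatorname{supp}K'(\cdot\mid\omega)|\le1+\eta(V\setminus\partial). \tag{5}$$

**COROLLARY 4.3** (Wennekers & Ay, 2005). *Under the assumptions of Theorem 4.2,*

$$H(X'_{V\setminus\partial}\mid X)\le\ln\big(1+\eta(V\setminus\partial)\big).$$

Our proof also makes it easy to examine equality in (5). The following supplement is not needed for the results above.

**PROPOSITION 4.4.** *Under the assumptions of Theorem 4.2, suppose that at least two internal units have more than one state. Then $|\operatorname{supp}K'(\cdot\mid\omega)|\le\eta(V\setminus\partial)$ for every $\omega\in\operatorname{supp}p$.*

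The first example of Section 3 attains this bound.

## 5 Summary and Discussion

We have obtained the bound (5) as the mean of the pointwise inequality (2).

Even when the language of polytopes is removed, the earlier argument takes three steps after the reduction (4). It shows that prescribing the marginals imposes at most $1+\eta(V\setminus\partial)$ independent equations. It deduces that any larger support carries a non-zero signed measure with vanishing marginals. It then applies the strict convexity of $\varphi$ in that direction.

Our proof omits the first two steps. The direction is written down explicitly, and the value $\varphi''(x)=1/x$ is used in place of its sign. The counting is done by the fact that probabilities sum to one. The two arguments also give different additional information: the earlier one identifies $q$ as a vertex, while ours yields (2) and Proposition 4.4.

The averaging step is a form of the classical maximum principle. The mean of our second derivatives is

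$$\sum_{z,z'\in\operatorname{supp}q}q(z)\big(\delta_{zz'}-q(z')\big)\frac{\partial^2F}{\partial q(z)\,\partial q(z')},$$

which is twice the Wright–Fisher generator applied to $F$ (see Ethier & Kurtz, 1986, Chapter 10). This expression is positive whenever the support of $q$ violates (5).

Like the original proof, ours varies $K'$ at fixed $p$. The simulations of Wennekers and Ay restrict $K'$ to parallel kernels and recompute $p$ as a stationary distribution after every change. That is a different optimization problem, and we make no claim about it.

## A Proofs

Below, $v$ runs over $V\setminus\partial$, and $\delta_x$ is the point mass at $x$.

**PROOF OF THEOREM 4.2.** Let $q=K'(\cdot\mid\omega)$, $S=\operatorname{supp}q$ and $S_v=\operatorname{supp}q_v$, and take $y\in S$. For small $t$ of either sign, $q+t(\delta_y-q)$ is a probability distribution with support $S$ and marginals $q_v+t(\delta_{y_v}-q_v)$. By Section 4.1, the function

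$$f_y(t):=F\big(q+t(\delta_y-q)\big)$$

is smooth near $0$ and has a local maximum there. Since $\varphi''(x)=1/x$,

$$
\begin{aligned}
0\ \ge\ f_y''(0)&=\sum_{z\in S}\frac{(\delta_y(z)-q(z))^2}{q(z)}-\sum_v\sum_{b\in S_v}\frac{(\delta_{y_v}(b)-q_v(b))^2}{q_v(b)+c_v(b)}\\
&\ge\ \Big(\frac1{q(y)}-1\Big)-\sum_v\Big(\frac1{q_v(y_v)}-1\Big).
\end{aligned}\tag{6}
$$

In the last step we dropped $c_v(b)\ge0$ and expanded the squares; the first sum, for instance, equals $1/q(y)-2+1$. This proves (2). Multiplying by $q(y)$ and summing over $y\in S$ gives

$$|S|-1\ \le\ \sum_v\big(|S_v|-1\big)\ \le\ \eta(V\setminus\partial).\qquad\square$$

**PROOF OF THEOREM 4.1 AND COROLLARY 4.3.** For the theorem, take $\partial=\emptyset$. For the corollary, average the inequality $H(K'(\cdot\mid\omega))\le\ln|\operatorname{supp}K'(\cdot\mid\omega)|$ with respect to $p$ and apply (5). $\square$

**PROOF OF PROPOSITION 4.4.** Keep the notation above. Units with a single state contribute only constants to $F$ and nothing to $\eta$, so we omit them.

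Suppose that $|S|=1+\eta(V\setminus\partial)$. Then the last display in the proof of Theorem 4.2 consists of equalities. Hence $S_v=\Omega_v$ for all $v$, and both inequalities in (6) are equalities for every $y\in S$. In particular $0<q_v(b)<1$ for all $v$ and $b$. All numerators in the double sum of (6) are therefore positive, and equality forces $c_v(b)=0$.

Fix $y\in S$ and put $\alpha:=1/q(y)-1$ and $\alpha_v:=1/q_v(y_v)-1>0$. Equality in (6) means that $f_y''(0)=0$ and $\alpha=\sum_v\alpha_v$. Expanding the cubes gives

$$\sum_{z\in S}\frac{(\delta_y(z)-q(z))^3}{q(z)^2}=\frac1{q(y)^2}-\frac3{q(y)}+2=\alpha^2-\alpha,$$

and likewise for each marginal. Since $\varphi'''(x)=-1/x^2$ and all $c_v(b)$ vanish,

$$f_y'''(0)=-(\alpha^2-\alpha)+\sum_v(\alpha_v^2-\alpha_v)=\sum_v\alpha_v^2-\Big(\sum_v\alpha_v\Big)^2.$$

This is negative, because there are at least two positive numbers $\alpha_v$. But at an interior local maximum with $f_y''(0)=0$, the third derivative must vanish too. This contradiction and (5) prove the claim. $\square$
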